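# Clustered segmentations: an approximation scheme and near-optimal samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In clustered segmentation, the $d$ dimensions of a sequence of length $n$ are divided into $c$ clusters, and each cluster receives its own segmentation into $k$ segments. Gionis, Mannila and Terzi introduced the problem, showed that it is NP-hard, and proposed heuristics. One heuristic rests on the intuition that a small sample of the dimensions has the same structure as the whole.

We determine, for squared error, how small such a sample can be. For fixed $c$ and $\varepsilon$, every real sequence has a weighted sample of $\tilde O(k^c\log^{c-1}n)$ dimensions that preserves the error of every clustered segmentation within a factor $1\pm\varepsilon$. The tilde hides powers of $\log k$ and $\log\log n$. Both exponents are optimal for $k>c$ and $n\ge k^2$. We also give a deterministic $(1+\varepsilon)$-approximation with running time $O(nd)+(c/\varepsilon)^{O(ck)}d$. Under the Exponential Time Hypothesis, the exponent of $1/\varepsilon$ cannot be $o(ck)$.

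## 1. INTRODUCTION

A multidimensional sequence is often summarized by cutting it into a few nearly constant segments. When all dimensions share their boundaries, dynamic programming finds the best summary [2]. Gionis, Mannila and Terzi [8] showed experimentally that real data are described better when groups of dimensions have separate boundaries. They called this model *clustered segmentation*. Three situations show what makes it difficult.

**Example 1.** A genomic sequence has millions of positions. Trying all placements of the boundaries takes about $n^{c(k-1)}$ steps, so one would like a short list of candidate positions.

**Example 2.** In a population study every individual is a dimension, and one would like to work with only a few of them. The algorithm SamplSegm of [8] does so, using a uniform sample of $O(\log d)$ dimensions.

**Example 3.** Among many quiet sensors, a single one may carry all the changes. A uniform sample misses it, and the resulting segmentation can be arbitrarily bad.

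Such difficulties are well understood for $k$-median clustering. As pointed out in [8], those methods do not transfer: segmentations are not input points, and the error is not a metric. In this paper we show that both the positions and the dimensions can nevertheless be reduced to a small set. For squared error, our contributions are the following.

- **The size of a sample.** For fixed $c$ and $\varepsilon$, a weighted sample of $\tilde O(k^c\log^{c-1}n)$ dimensions preserves the error of all solutions at once (Theorem 5). The input may be any real sequence. For $k>c$ and $n\ge k^2$, some inputs need $\Omega(k^c\log^{c-1}n)$ dimensions (Theorem 2).
- **An approximation scheme.** In time $O(nd)$ we find $O(ck/\varepsilon^2)$ candidate boundaries that contain a $(1+\varepsilon)$-approximate solution. This gives a linear-time algorithm for fixed $c,k,\varepsilon$ (Theorem 3). Its exponent is optimal up to a constant factor under the Exponential Time Hypothesis (Theorem 1).
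- **A general sampling theorem.** A sum of minima of $c$ nonnegative linear costs over $\{0,1\}^m$ can be approximated by $\tilde O(m^c/\varepsilon^2)$ of its terms, suitably weighted (Theorem 4). This applies to the segmented version, in the sense of Kleinberg et al. [11], of every such linear minimization problem.

Section 2 defines the problem, reviews related work and states the lower bounds. Section 3 contains the algorithms, and Section 4 concludes. The lower bounds are proved in the Appendix.

## 2. DESCRIPTION OF THE PROBLEM

Let $S=\{s_1,\dots,s_d\}$ with $s_i\in\mathbb R^n$, and let $2\le k\le n$. For an interval $J$ of positions, $f(s|J)$ is the sum of squared deviations of $s$ from its mean on $J$. A *$k$-segmentation* $\sigma$ partitions the positions into at most $k$ intervals. Allowing fewer than $k$ does not change the optimum. Its cost is
$$f(s|\sigma)=\sum_{J\in\sigma}f(s|J)=\|s-P_\sigma s\|^2,$$
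where $P_\sigma$ is the orthogonal projection onto the vectors that are constant on each segment.

A *solution* is a tuple $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_c)$ of $k$-segmentations. We put
$$\mathrm{err}_i(\boldsymbol\sigma)=\min_{j}f(s_i|\sigma_j),\qquad \mathrm{err}(\boldsymbol\sigma)=\sum_{i=1}^d\mathrm{err}_i(\boldsymbol\sigma).$$

PROBLEM 1 ([8]). *Given $S$, $c$ and $k$, find a solution of minimum error.*

We denote the minimum by OPT. Throughout, $0<\varepsilon\le1/2$, logarithms are binary, and $a=(1\pm\varepsilon)b$ means $|a-b|\le\varepsilon b$.

An *$\varepsilon$-sample* is a vector of weights $\omega_1,\dots,\omega_d\ge0$ such that
$$\sum_i\omega_i\,\mathrm{err}_i(\boldsymbol\sigma)=(1\pm\varepsilon)\,\mathrm{err}(\boldsymbol\sigma)\qquad\text{for every solution }\boldsymbol\sigma .$$
Its *size* is the number of nonzero weights. Such a vector is also known as a strong coreset.

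### 2.1 Connections to related work

Each $k$-segmentation defines a subspace of dimension at most $k$, so Problem 1 is a constrained form of *projective clustering*. Approximation schemes for the unconstrained problem [5] return arbitrary subspaces and do not solve it. Coresets for the unconstrained problem do apply, but they require assumptions on the input. Har-Peled [9] showed that small coresets need not exist for real points under the maximum-distance objective. For integer coordinates bounded by $\Delta$ they exist [6, 15]. The bound of Tukan et al. [14] is $(k\log(n\Delta))^{O(ck)}\log d$ in our notation, for fixed $\varepsilon$. Our bound is polynomial in $k$ for fixed $c$, and does not depend on $\Delta$ or $d$. Lower bounds for exact projective clustering appear in [3].

For a single cluster, Terzi and Tsaparas [13] obtain a constant-factor approximation by first computing a finer segmentation. Rosman et al. [12] build coresets from intervals of small error. Both reduce the positions and keep all dimensions.

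We use three earlier ideas. The merging procedure in Section 3.1 is that of Acharya et al. [1]. Splitting the data into a projection and a residual is standard for coresets [7, 15]. Finally, we rely on the following theorem of Jambulapati, Lee, Liu and Sidford.

THEOREM A ([10]). *Let $N_1,\dots,N_d$ be seminorms on $\mathbb R^D$, where $D\ge2$, and let $N$ be their sum. There are weights $\omega_i\ge0$, of which $O(\varepsilon^{-2}D\log(D/\varepsilon)\log^{2.5}D)$ are nonzero, such that $\sum_i\omega_iN_i(y)=(1\pm\varepsilon)N(y)$ for all $y$. If $N$ is within a factor $\mathrm{poly}(D)$ of the Euclidean norm, the weights can be found with high probability in polynomial time, given the ability to evaluate each $N_i$.*

This theorem does not apply directly, since a minimum over clusters is not convex. Our main work is to express the error, up to a small loss, as a sum of seminorms in a space of the right dimension.

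### 2.2 Problem complexity

Problem 1 is NP-hard [8]. The next two results are the limits that our algorithms approach. ETH denotes the Exponential Time Hypothesis.

THEOREM 1. *Assume ETH. No algorithm computes a $(1+\varepsilon)$-approximation for Problem 1 in time $\Phi(c,k)\,(nd/\varepsilon)^{o(ck)}$, for any computable $\Phi$. This holds even if $c$ is fixed to any value at least $2$, or if $k$ is fixed to any value at least $3$.*

THEOREM 2. *Fix $c$. For all $k>c$ and $n\ge k^2$ there is a sequence of length $n$ for which every $\frac12$-sample has size $\Omega(k^c\log^{c-1}n)$.*

Both proofs are in the Appendix.

## 3. ALGORITHMS

We first reduce the positions and then the dimensions. Both steps start from one fine segmentation shared by all dimensions.

### 3.1 Choosing the boundaries

Write $F(J)=\sum_if(s_i|J)$. A solution *cuts* an interval if one of its boundaries separates two positions of that interval. In any family of disjoint intervals, a solution cuts fewer than $ck$.

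Let $L=ck+\lceil ck/\varepsilon^2\rceil$. The procedure MERGE starts from the $n$ singleton intervals and repeats the following round while more than $4L$ intervals remain.

1. Pair the first interval with the second, the third with the fourth, and so on.
2. Leave unmerged the $L$ pairs whose unions have the largest $F$, and merge all other pairs.

Call the resulting segmentation $\tau$, and call its $K\le4L$ intervals *pieces*.

LEMMA 1. MERGE *takes time $O(nd)$. For every solution, the pieces that it cuts have total $F$-value at most $\varepsilon^2\mathrm{OPT}$.*

PROOF. A round that starts with $q>4L$ intervals ends with at most $(q+1)/2+L$. Thus $q-2L-1$ is at least halved in each round, and $q\le2(q-2L-1)+1$. So $O(n)$ pairs are examined in total. With prefix sums of the values and of their squares, each takes time $O(d)$.

A singleton piece has $F=0$. Any other piece $J$ was formed in a round in which $L$ disjoint intervals had $F$-value at least $F(J)$. An optimal solution leaves at least $L-ck$ of them uncut. On an uncut interval $I$ it fits each dimension by a constant, and so pays at least $F(I)$. Hence
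$$F(J)\le\frac{\mathrm{OPT}}{L-ck}\le\frac{\varepsilon^2\mathrm{OPT}}{ck}.$$
Any solution cuts fewer than $ck$ pieces. □

LEMMA 2. *Some solution that uses only boundaries of $\tau$ has error at most $(1+2\varepsilon)^2\mathrm{OPT}$.*

PROOF. Take an optimal solution. Let $j(i)$ be the cluster of $s_i$, and let $u_i=P_{\sigma_{j(i)}}s_i$. Obtain $s_i'$ from $s_i$ by replacing its values on every cut piece by their mean. View these families as matrices $S,U,S'$ with the Frobenius norm. Then $\|S-U\|=\sqrt{\mathrm{OPT}}$, and $\|S-S'\|\le\varepsilon\sqrt{\mathrm{OPT}}$ by Lemma 1.

For each cluster $j$, define a map $\varphi_j$ on positions. On uncut pieces it is the identity. It sends all of a cut piece $J$ to a position $t\in J$ that minimizes
$$\sum_{i:\,j(i)=j}(s_i'[t]-u_i[t])^2 .$$
Put $u_i'=u_i\circ\varphi_{j(i)}$. Each $s'_i$ is constant on cut pieces, so $\|S'-U'\|\le\|S'-U\|$.

The map $\varphi_j$ is nondecreasing. The nonempty preimages of the segments of $\sigma_j$ therefore form a $k$-segmentation, and each of them is a union of pieces. The vectors $u_i'$ of cluster $j$ are constant on these preimages. The new solution thus has error at most $\|S-U'\|^2$, and
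$$\|S-U'\|\le\|S-S'\|+\|S'-U\|\le 2\|S-S'\|+\|S-U\|\le(1+2\varepsilon)\sqrt{\mathrm{OPT}}.\qquad\square$$

THEOREM 3. *A solution of error at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically with $O(nd)+(c/\varepsilon)^{O(ck)}d$ arithmetic operations.*

PROOF. Run MERGE with $\varepsilon/5$ in place of $\varepsilon$. There are $O(c/\varepsilon^2)^k$ ways to choose fewer than $k$ of its $O(ck/\varepsilon^2)$ boundaries. Try all $c$-tuples of such choices, evaluating each in time $O(ckd)$ from the prefix sums. Return the best, and apply Lemma 2. □

The error bounds in these lemmas use little about squares. Suppose that $f(s|J)=\min_\theta\sum_{t\in J}\mathrm{dist}(s[t],\theta)^p$ for a metric and a fixed $p\ge1$. The same proofs work with $\varepsilon^p$ in place of $\varepsilon^2$, optimal centers in place of means, and Minkowski's inequality. For absolute error, and for the number of mismatches in symbolic data, this gives a $(1+\varepsilon)$-approximation in time $\mathrm{poly}(n,d)+(c/\varepsilon)^{O(ck)}d$.

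### 3.2 Choosing the dimensions

The construction has three steps. First, we sparsify sums of minima of nonnegative linear forms. Second, we show that for sequences constant on the pieces, the segmentation cost is nearly such a form in only $O(K\log K)$ features, for fixed accuracy. Third, we account for the variation inside the pieces.

#### 3.2.1 Sums of minima

THEOREM 4. *Let $w_1,\dots,w_d\in\mathbb R_{\ge0}^m$ with $m\ge2$. Let $\Lambda=\{0,1,\gamma,\dots,\gamma^T\}$, where $\gamma>1$ and $T\ge0$, and put $D=m^c(2T+1)^{c-1}$. There are weights $\omega_i\ge0$, of which $O(\varepsilon^{-2}D\log^{3.5}(D/\varepsilon))$ are nonzero, such that*
$$\sum_i\omega_i\min_j\langle\lambda_j,w_i\rangle=(1\pm\varepsilon)\sum_i\min_j\langle\lambda_j,w_i\rangle\qquad\text{for all }\lambda_1,\dots,\lambda_c\in\Lambda^m.$$
*For rational data they can be found, with high probability, in time polynomial in the input size, $D$ and $1/\varepsilon$.*

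PROOF. The idea is that the minimum of $c$ total masses is the largest mass that can be matched across all $c$ of them.

Index the coordinates of $\mathbb R^D$ by pairs $(g,\ell)$, where $g\in\{1,\dots,m\}^c$ and $\ell\in\{\gamma^{-T},\dots,\gamma^T\}^c$ with $\ell_1=1$. For $w\in\mathbb R^m_{\ge0}$, let $\Pi(w)$ be the polytope of all $\pi\in\mathbb R^D_{\ge0}$ satisfying
$$\sum_{(g,\ell):\,g_j=a}\frac{\pi(g,\ell)}{\ell_j}\le w(a)\qquad\text{for all }1\le j\le c,\ 1\le a\le m.$$
Define
$$N_w(y)=\max_{\pi\in\Pi(w)}\sum_{g,\ell}\pi(g,\ell)\,|y(g,\ell)|.$$
This is a seminorm, being a finite-valued maximum of seminorms.

Given $\lambda_1,\dots,\lambda_c$, we define a vector $y$ that does not depend on $w$. For each $g$ with all $\lambda_j(g_j)>0$, set $y(g,\ell)=\lambda_1(g_1)$ for the one $\ell$ given by $\ell_j=\lambda_j(g_j)/\lambda_1(g_1)$. All other coordinates are zero. We claim that
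$$N_w(y)=\min_j\langle\lambda_j,w\rangle .$$

We may restrict $\pi$ to the support of $y$. Substitute $p(g)=\lambda_1(g_1)\pi(g,\ell)$. The objective becomes $\sum_gp(g)$, and the constraints become
$$\sum_{g:\,g_j=a}p(g)\le\lambda_j(a)w(a).$$
Summing over $a$ shows that $N_w(y)\le\mu$, where $\mu=\min_j\langle\lambda_j,w\rangle$. If $\mu>0$, then
$$p(g)=\mu\prod_{j=1}^c\frac{\lambda_j(g_j)w(g_j)}{\langle\lambda_j,w\rangle}$$
is feasible and has value $\mu$. This proves the claim. Now apply Theorem A to $N_{w_1},\dots,N_{w_d}$.

For the algorithm, each seminorm is evaluated by linear programming. Their sum $N$ is nondecreasing in the absolute value of each coordinate. Delete the coordinates whose unit vectors have $N=0$, and rescale the others to have $N=1$. Then $\|y\|_\infty\le N(y)\le\|y\|_1$, so the algorithmic part of Theorem A applies. □

Taking $T=0$ gives the general result stated in the Introduction. The exponent $c$ is necessary there. Split the coordinates into $c$ groups of size $\lfloor m/c\rfloor$, and let the $w_i$ be the indicator vectors of all transversals. For each $i$, a suitable choice of unit vectors $\lambda_j$ makes term $i$ the only nonzero term.

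#### 3.2.2 A short list of quadratic forms

Using the cost of each union of consecutive pieces as a feature would already take about $K^2$ features, and would lead to $k^{2c}$. To reach $k^c$ we need a nearly linear number.

Regard a sequence $x$ as a function on $(0,n]$, with value $x[t]$ on $(t-1,t]$. For a real interval $J$, let $\mu(J)$ be its mean and let $V(J)=\int_J(x-\mu(J))^2$. These are a linear and a quadratic form in $x$. For integer endpoints, $V(J)=f(x|J)$.

For adjacent intervals $A$ and $B$ we have
$$V(A\cup B)=V(A)+V(B)+\frac{|A||B|}{|A|+|B|}\,(\mu(A)-\mu(B))^2. \tag{1}$$
Suppose that $B'\subseteq B$ share an endpoint. Applying (1) to $B'$ and $B\setminus B'$ gives
$$(\mu(B')-\mu(B))^2\le\Big(\frac1{|B'|}-\frac1{|B|}\Big)V(B). \tag{2}$$

A *step sequence* is one that is constant on each piece of $\tau$.

LEMMA 3. *Let $1/\delta\ge2$ be an integer. There is a list of $O(K\log(2K)\,\delta^{-2}\log(1/\delta))$ nonnegative quadratic forms on step sequences with the following property. For every interval $J$ with integer endpoints, some combination $V'$ of at most five listed forms, with coefficients in $[\frac12,n]$, satisfies*
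$$\big|\sqrt{V'}-\sqrt{V(J)}\big|\le3\sqrt{\delta\,V(J)}\qquad\text{on all step sequences.}$$

PROOF. If $J$ lies in one piece, take $V'=0$. For the other intervals, build a balanced binary tree whose leaves are the pieces in order. Consider an internal node with $K'$ pieces below it, and let $p$ be the boundary between its children. For real $u,v>0$, put $A(u)=(p-u,p]$ and $B(v)=(p,p+v]$, as long as these stay within the node. If this is the lowest node containing $J$, then $J=A(u)\cup B(v)$ for positive integers $u,v$. We approximate the three terms of (1).

*The one-sided terms.* Let $A''$ be the part of $A(u)$ in the leftmost piece that it meets, and let $\xi$ be the value of $x$ there. The remainder $A'$ is a union of whole pieces. If $A'$ is empty, then $V(A(u))=0$, and we put $\hat\mu_A(u)=\xi$. Otherwise let $\theta=|A''|/u$. Then
$$V(A(u))=V(A')+u\theta(1-\theta)(\xi-\mu(A'))^2,\qquad \mu(A(u))=\theta\xi+(1-\theta)\mu(A').$$
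We list the forms $V(A')$ and $(\xi-\mu(A'))^2$, of which there are $O(K')$. For integer $u$, the coefficient $u\theta(1-\theta)=|A'||A''|/u$ lies in $[\frac12,n]$.

Let $\hat\theta$ be a multiple of $\delta$ nearest to $\theta$, and put $\hat\mu_A(u)=\hat\theta\xi+(1-\hat\theta)\mu(A')$. Since $|\theta-\hat\theta|\le\min(\delta/2,\theta,1-\theta)$, we have $(\theta-\hat\theta)^2\le\delta\theta(1-\theta)$. Therefore
$$u\,\big(\mu(A(u))-\hat\mu_A(u)\big)^2\le\delta\,V(A(u)). \tag{3}$$
Within a piece, $\theta$ increases with $u$. So the linear form $\hat\mu_A(u)$ changes only $O(K'/\delta)$ times as $u$ grows. We treat $B(v)$ symmetrically, and obtain $\hat\mu_B(v)$.

*The cross term.* Suppose that $u\le v$. The other case uses the mirror images of the forms below. Let $R$ consist of the powers $1,(1+\delta),(1+\delta)^2,\dots$, up to the first one that is at least $1/\delta$. Let $r$ be the largest element of $R$ with $ru\le v$. Either $r\ge1/\delta$ or $v<(1+\delta)ru$. In both cases (2) gives
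$$u\,\big(\mu(B(ru))-\mu(B(v))\big)^2\le\frac1r\Big(1-\frac{ru}v\Big)V(B(v))\le\delta\,V(J). \tag{4}$$
Let $h=uv/(u+v)$, so that $\frac12\le h\le u$. Define
$$V'=V(A(u))+V(B(v))+h\,\big(\hat\mu_A(u)-\hat\mu_B(ru)\big)^2 .$$
By (3) for $A(u)$, its analogue for $B(ru)$, and (4),
$$\sqrt h\,\Big|\big(\mu(A(u))-\mu(B(v))\big)-\big(\hat\mu_A(u)-\hat\mu_B(ru)\big)\Big|\le3\sqrt{\delta\,V(J)}.$$
Comparing $V'$ with (1), the required bound follows from the triangle inequality in $\mathbb R^3$.

*Counting.* We list all forms $(\hat\mu_A(u)-\hat\mu_B(ru))^2$. For fixed $r$, the pair $(\hat\mu_A(u),\hat\mu_B(ru))$ changes only when one of its members does, so it takes $O(K'/\delta)$ values. There are $O(\delta^{-1}\log(1/\delta))$ values of $r$. Finally, the numbers $K'$ sum to $O(K\log2K)$ over the tree. □

#### 3.2.3 The sampling theorem

THEOREM 5. *Fix $c$ and $\varepsilon$. Every real sequence $S$ of length $n$ has an $\varepsilon$-sample of size*
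$$O\big((k\log k)^c\,(\log n)^{c-1}\,\log^{3.5}(k\log n)\big).$$
*For rational $S$, such a sample can be found with high probability in polynomial time.*

PROOF. It suffices to obtain accuracy $O(\varepsilon)$, with an absolute constant, for small rational $\varepsilon$. Compute $\tau$, and write
$$x_i=P_\tau s_i,\qquad e_i=s_i-x_i.$$
Thus $x_i$ is a step sequence, and $\|e_i\|^2$ is the sum of $f(s_i|J)$ over all pieces $J$.

*Choosing the weights.* Apply Lemma 3 with $\delta=1/\lceil\varepsilon^{-2}\rceil$. Let the vector $w_i$ contain half the value of every listed form at $x_i$, followed by the $K$ numbers $f(s_i|J)$ for the pieces $J$. Its length is $m=O(k\log k)$.

For a $k$-segmentation $\sigma$, add up the combinations given by Lemma 3 for its segments. The nonzero coefficients, relative to the halved forms, lie in $[1,10kn]$. Round them down to powers of $\gamma=1+\varepsilon$. This gives a vector $\lambda(\sigma)\in\Lambda^m$, with $T=O(\log n)$, such that
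$$f(x_i|\sigma)=(1\pm O(\varepsilon))\langle\lambda(\sigma),w_i\rangle\qquad\text{for all }i.$$

Take the weights $\omega_i$ from Theorem 4. Here $D=O((k\log k)^c\log^{c-1}n)$, so their number and the running time are as claimed. Choosing all $\lambda_j$ equal to one unit vector shows that
$$\sum_i\omega_if(s_i|J)=(1\pm\varepsilon)F(J)\qquad\text{for every piece }J. \tag{5}$$
Now fix a solution $\boldsymbol\sigma$, and put $G_i=\min_jf(x_i|\sigma_j)+\|e_i\|^2$. Theorem 4 with $\lambda_j=\lambda(\sigma_j)$, together with (5), gives
$$\sum_i\omega_iG_i=(1\pm O(\varepsilon))\sum_iG_i. \tag{6}$$

*Returning to the original sequences.* Let $e_i'$ equal $e_i$ on the pieces cut by $\boldsymbol\sigma$, and zero elsewhere. Since $e_i$ has mean zero on every piece, $e_i-e_i'$ is orthogonal to every vector that is constant on each uncut piece. For $P=P_{\sigma_j}$, this includes $x_i$ and the range of $P$. Hence
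$$f(s_i|\sigma_j)=f(x_i|\sigma_j)+\|e_i\|^2-\|Pe_i'\|^2+2\langle x_i-Px_i,\,e_i'\rangle .$$
The last two terms together have absolute value at most $\varepsilon f(x_i|\sigma_j)+(2/\varepsilon)\|e_i'\|^2$. Taking minima over $j$ gives
$$|\mathrm{err}_i(\boldsymbol\sigma)-G_i|\le\varepsilon G_i+(2/\varepsilon)\|e_i'\|^2. \tag{7}$$

By Lemma 1 and (5),
$$\sum_i\|e_i'\|^2\le\varepsilon^2\,\mathrm{err}(\boldsymbol\sigma),\qquad\sum_i\omega_i\|e_i'\|^2\le(1+\varepsilon)\varepsilon^2\,\mathrm{err}(\boldsymbol\sigma).$$
Summing (7) without weights shows that $\sum_iG_i=(1\pm O(\varepsilon))\,\mathrm{err}(\boldsymbol\sigma)$. Summing it with weights, and using (6), shows that $\sum_i\omega_i\mathrm{err}_i(\boldsymbol\sigma)=(1\pm O(\varepsilon))\,\mathrm{err}(\boldsymbol\sigma)$. □

### 3.3 Combining the two reductions

By Theorem 2, the factor $\log^{c-1}n$ is needed to preserve every solution. It is not needed to find a good one.

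COROLLARY 1. *Fix $c$ and $\varepsilon$. For every $S$ there are $O(k)$ candidate boundaries and $O((k\log k)^c\log^{3.5}k)$ weighted dimensions with the following property. Any solution that minimizes the weighted error over these boundaries has error at most $(1+\varepsilon)\mathrm{OPT}$ on $S$.*

PROOF. Take the boundaries of $\tau$. Every segment is then a union of pieces, and we can use a simpler list of forms, evaluated on the original sequences. List $V(J)$ for each piece. At each node of the tree, for all $u,v$ that end at piece boundaries and all $r\in R$, list
$$V(A(u)),\qquad V(B(v)),\qquad \frac{ur}{1+r}\,\big(\mu(A(u))-\mu(B(ru))\big)^2,$$
whenever these are defined, together with the mirror images of the last form. For fixed $\delta$ this gives $O(k\log k)$ forms.

Relations (1), (2) and (4) hold for arbitrary sequences. With $r$ chosen as in Lemma 3, the numbers $h$ and $ur/(1+r)$ agree within a factor $1+\delta$. So each segment cost is, within $1\pm O(\sqrt\delta)$, a sum of at most three listed forms. In a segmentation, at most one segment has the point $p$ of a given node in its interior. Hence no listed form is used twice, and all coefficients are $0$ or $1$.

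Theorem 4 with $T=0$ now preserves the error of every solution over these boundaries. Lemma 2, with $\varepsilon$ and $\delta$ suitably decreased, completes the proof. □

## 4. CONCLUSIONS

The sampling intuition of [8] is correct, provided that the sample is weighted and has the right size. For squared error and fixed $c$ and $\varepsilon$, that size is $k^c\log^{c-1}n$, up to powers of $\log k$ and $\log\log n$, when $k>c$ and $n\ge k^2$. A near-optimal solution can be found from a summary whose size depends on neither $n$ nor $d$.

The results are theoretical, and we report no experiments. The constant in Theorem 5 grows as $\varepsilon^{-O(c)}$, which we have not tried to optimize. Theorem 1 settles the order of the exponent of $1/\varepsilon$, but leaves open whether the factor $c^{O(ck)}$ in Theorem 3 is necessary.

## Appendix

### Proof of Theorem 1

Under ETH, no algorithm decides in time $\Phi(q)N^{o(q)}$, for computable $\Phi$, whether a graph on $N$ vertices has a clique of size $q$ [4]. Put $h=\lfloor c/2\rfloor$ and $\kappa=\lfloor(k-1)/2\rfloor$. We reduce from the case $q=h\kappa$, which is at least $ck/12$. If one of $c,k$ is fixed, we first add a bounded number of universal vertices to make $q$ divisible by $h$ or $\kappa$. The reduction passes through the catalog problem of [11].

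*A catalog instance.* Let the graph have vertex set $W$. The ground set is $\{1,\dots,c\}\times W$, of size $M=cN$, and we call each $\{j\}\times W$ a *layer*. We form a multiset $\mathcal A$ of subsets of the ground set, of three types.

1. There are $H=h\kappa^2$ copies of each layer.
2. For $j,j'\le h$ and $u,v\in W$, there are $\beta$ copies of the pair $\{(j,u),(h+j',v)\}$. If $j=j'$, then $\beta$ is $0$, $1$ or $2$ according as $u,v$ are equal, adjacent, or distinct and nonadjacent. If $j\ne j'$, then $\beta=0$ for adjacent $u,v$, and $\beta=1$ otherwise.
3. Singletons are added so that every element lies in exactly $M$ sets of types 2 and 3. This is possible because it lies in at most $2hN\le M$ pairs.

For *catalogs* $C_1,\dots,C_c$, each of at most $\kappa$ elements, define the *gain* as $\sum_{A\in\mathcal A}\max_j|A\cap C_j|$. We claim that the gain can reach
$$\Gamma=(H+M)c\kappa-h\kappa(\kappa-1)$$
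if and only if the graph has a clique of size $q$.

Types 2 and 3 contribute at most $Mc\kappa$. Type 1 contributes at most $Hc\kappa$, with equality exactly when all catalogs have size $\kappa$ and no layer meets two catalogs. Otherwise it loses at least $H$, and the gain is below $\Gamma$. There are $c$ layers and $c$ catalogs, so after renaming we may assume that $C_j=\{j\}\times W_j$ with $|W_j|=\kappa$.

The gain is then $(H+M)c\kappa$ minus the number of type-2 pairs with both elements selected. For each $j\le h$, the pairs between layers $j$ and $h+j$ account for at least
$$\kappa^2-|W_j\cap W_{h+j}|\ge\kappa(\kappa-1).$$
The minimum $\kappa(\kappa-1)$ is attained exactly when $W_j=W_{h+j}$ is a clique. Given this, the remaining pairs account for nothing exactly when all vertices from different sets among $W_1,\dots,W_h$ are adjacent, and in particular distinct. This proves the claim.

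*From catalogs to sequences.* Let $d=|\mathcal A|$, $L=4M^2d$ and $n=(M+1)L$. Place the ground elements at positions $L,2L,\dots,ML$, and let $s_A$ be the indicator vector of $A$. Then
$$f(s_A|\sigma)=|A|-\sum_{J\in\sigma}\frac{|A\cap J|^2}{|J|}.$$
Any catalog $C$ can be isolated in singleton segments with $2\kappa\le k-1$ boundaries. This gives $f(s_A|\sigma)\le|A|-|A\cap C|$ for all $A$.

Conversely, given $\sigma$, call a segment *short* if its length is at most $L/2$ and it contains a ground element. A short segment contains exactly one element. It is neither first nor last, and no two short segments are adjacent. The elements in short segments therefore form a catalog $C$ of size at most $\kappa$. The other segments contribute at most $2M^2/L$ to the sum above, so
$$f(s_A|\sigma)\ge|A|-|A\cap C|-\frac1{2d}.$$

Put $Z=\sum_A|A|$. If the clique exists, then $\mathrm{OPT}\le Z-\Gamma$. Otherwise every gain is at most $\Gamma-1$, and $\mathrm{OPT}\ge Z-\Gamma+\frac12$. A $(1+\varepsilon)$-approximation with $\varepsilon=1/(4Z)$ distinguishes the two cases. Since $n$, $d$ and $1/\varepsilon$ are polynomial in $N$, the theorem follows. □

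### Proof of Theorem 2

We use geometrically spaced scales, as is usual in lower bounds for coresets [9]. Let
$$b=\lfloor(k-1)/c\rfloor\ge k/(2c),\qquad L=\lfloor n/k\rfloor\ge2.$$
Name the positions $L,2L,\dots,cbL$ as $p_{j,a}$, for $1\le j\le c$ and $1\le a\le b$. Choose an integer $\zeta\ge2$, depending only on $c$, such that
$$\sum_{r\ge1}(cr+1)^c\zeta^{-r}\le\frac1{20}.$$
Let $T$ be the largest integer with $\zeta^T<L$. Since $n\ge k^2$, we have $T+1=\Omega(\log n)$.

There is one dimension $s_{a,t}$ for each $a\in\{1,\dots,b\}^c$ and each vector $t$ of $c$ nonnegative integers with sum $T$. It starts at $0$, rises by $\zeta^{-t_j/2}$ just after position $p_{j,a_j}$ for each $j$, and is otherwise constant. The number of dimensions is
$$b^c\binom{T+c-1}{c-1}=\Omega(k^c\log^{c-1}n).$$
We show that a $\frac12$-sample must contain all of them.

Fix $(a,t)$ and consider the following solution. The segmentation $\sigma_j$ has a boundary after each of the $cb$ named positions, except that the boundary after $p_{j,a_j}$ is moved $\zeta^{t_j}$ steps to the right. A dimension $s_{a',t'}$ with $a'_j\ne a_j$ has zero cost under $\sigma_j$. If $a'_j=a_j$, then exactly one segment contains a jump, and by (1),
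$$f(s_{a',t'}|\sigma_j)=\zeta^{-t'_j}\,\frac{L\,\zeta^{t_j}}{L+\zeta^{t_j}}\in\Big[\tfrac12\zeta^{t_j-t_j'},\ \zeta^{t_j-t_j'}\Big].$$

Thus $s_{a,t}$ has error in $[\frac12,1]$, and all dimensions with $a'\ne a$ have error zero. A dimension $s_{a,t'}$ with $t'\ne t$ has error at most $\zeta^{-r}$, where $r=\max_j(t_j'-t_j)\ge1$. The differences $t'_j-t_j$ sum to zero, so they all lie in $[-(c-1)r,r]$. At most $(cr+1)^c$ vectors $t'$ therefore have a given $r$. Hence all dimensions other than $s_{a,t}$ together have error at most $1/20$.

Let $\omega$ be a $\frac12$-sample. Applied to this solution, the upper estimate gives $\frac12\omega_{a,t}\le\frac32\cdot\frac{21}{20}$. Since $(a,t)$ was arbitrary, every weight is below $4$. If some $\omega_{a,t}$ were zero, the weighted error of its solution would be at most $4/20$. The true error is at least $\frac12$, so the weighted error must be at least $\frac14$. This is a contradiction. □
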